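# Residual Bounds for Inconsistent Generalized Multiple-Set Split Feasibility Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latif, Vahidi and Eslamian proved that a viscosity algorithm built from averages of CQ operators converges strongly if the generalized multiple-set split feasibility problem has a solution. We drop this hypothesis and, for bounded iterates, compare the limiting residual with the least-squares residual. If the weights and step sizes converge, and their limits are used to weight the residual, the ratio is at most $(4+s)/(4-s)$, where $s<2$ is the largest normalized step size. This constant is best possible. If the parameters oscillate within fixed bounds, the ratio is at most exponential in the dimension, and arbitrarily small oscillations of two weights can make it exponentially large. In infinite dimensions a Hölder estimate remains, but its exponent cannot in general be taken close to 1.

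*2020 Mathematics Subject Classification.* Primary 47J25; Secondary 65K05, 90C25

*Keywords.* Multiple-set split feasibility problem, Inconsistent constraints, Least squares, Lower bound.

## 1. Introduction

A convex feasibility problem asks for a point common to several closed convex sets. In image reconstruction and in radiation therapy the sets come from noisy measurements or competing prescriptions, so such a point may not exist. One then wants an algorithm to return a point which violates the constraints almost as little as possible; see the survey [7].

Let $\mathcal H$ and $\mathcal K$ be real Hilbert spaces and let $\mathcal A:\mathcal H\to\mathcal K$ be bounded and linear. The split feasibility problem of Censor and Elfving [5] is to find $x\in C$ with $\mathcal Ax\in Q$, where $C$ and $Q$ are closed and convex. Byrne's CQ algorithm [4],
$$x_{n+1}=P_C(I-\lambda\mathcal A^*(I-P_Q)\mathcal A)x_n,\qquad 0<\lambda\|\mathcal A\|^2<2,$$
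does not need consistency. It converges weakly to a minimizer of $\operatorname{dist}(\mathcal Ax,Q)$ over $C$ whenever one exists [4, 16]. Least-squares solutions are also obtained by parallel projections with fixed weights [8], and by the multiple-set method of Censor, Elfving, Kopf and Bortfeld [6]. All these are gradient methods for one fixed function.

Less is known about other schemes. Cycles of periodic projections onto three or more sets have no general variational characterization [2], although products of projections onto finitely many affine subspaces of $\mathbb R^d$ have bounded orbits [12]. Fixed points of averages of resolvents are studied in [3], and it is known that averaging proximal steps can miss the minimizer of the sum [13]. We consider averages of CQ operators, in the setting of Latif, Vahidi and Eslamian [10].

**Definition 1.1.** *Let $\mathcal A_1,\dots,\mathcal A_m:\mathcal H\to\mathcal K$ be nonzero bounded linear operators, and let $C_i\subset\mathcal H$ and $Q_i\subset\mathcal K$, $1\le i\le r$, be nonempty closed convex sets. The generalized multiple-set split feasibility problem (GMSSFP) asks for*
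$$x\in\bigcap_{i=1}^rC_i\quad\text{with}\quad \mathcal A_kx\in\bigcap_{i=1}^rQ_i,\qquad 1\le k\le m.\tag{1}$$

Let $h$ be a contraction of $\mathcal H$ with constant $b\in(0,1)$. Let $\mathcal B$ be bounded and self-adjoint with $\langle\mathcal Bx,x\rangle\ge\overline\gamma\|x\|^2$, and let $0<\gamma<\overline\gamma/b$. The algorithm of [10], stated there for $m\le2$, is
$$\begin{cases}y_n=\alpha_nx_n+(1-\alpha_n)\sum_{i,k}w_{n,i,k}P_{C_i}(I-\lambda_{n,i}\mathcal A_k^*(I-P_{Q_i})\mathcal A_k)x_n,\\ x_{n+1}=\theta_n\gamma h(x_n)+(I-\theta_n\mathcal B)y_n,\end{cases}\tag{2}$$
where $\sum_{i,k}w_{n,i,k}=1$. Put $L=\max_k\|\mathcal A_k\|^2$. Apart from finitely many terms, the conditions of [10] say that, for some $\delta>0$,

(i) $\delta\le\alpha_n\le1-\delta$ and $w_{n,i,k}\ge\delta$,

(ii) $\theta_n>0$, $\theta_n\to0$ and $\sum_n\theta_n=\infty$,

(iii) $\delta\le\lambda_{n,i}L\le2-\delta$.

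It is proved in [10] that $\{x_n\}$ then converges strongly to a solution of (1), provided one exists. Without this proviso we measure a point by its *residual*, the square root of a proximity function as in [6]:
$$\rho(x)=\Big(\sum_{i,k}w_{i,k}\big[\operatorname{dist}(x,C_i)^2+\lambda_i\operatorname{dist}(\mathcal A_kx,Q_i)^2\big]\Big)^{1/2}.\tag{3}$$
The fixed numbers $w_{i,k}$ and $\lambda_i$ obey the bounds in (i) and (iii), and $\sum w_{i,k}=1$.

In this paper we bound $\limsup\rho(x_n)$ for bounded sequences generated by (2), and we construct examples showing how far the bounds can be improved. Boundedness is automatic if $\rho$ is coercive, for instance if some $C_i$ is bounded. For convergent weights and step sizes we find the exact worst-case ratio to $\inf\rho$; it is less than 3. Under (i)–(iii) alone, the worst-case ratio grows exponentially with the dimension, even for two systems of linear equations. Thus the freedom in the weights, which is harmless in [10], is costly for inconsistent data. To our knowledge, neither the constants nor the dependence on the dimension have been determined before.

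## 2. Preliminaries

Throughout, $\{x_n\}$ and $\{y_n\}$ are generated by (2) under (i)–(iii). The metric projection satisfies $\langle x-P_Cx,z-P_Cx\rangle\le0$ for $z\in C$. The mappings $P_C$ and $I-P_C$ are nonexpansive, and so is each CQ operator in (2) [16]. The function $\rho$ is $\sqrt3$-Lipschitz. If $\{x_n\}$ is bounded, then $x_{n+1}-y_n\to0$.

**Lemma 2.1.** ([11]) *If $0<\theta\le\|\mathcal B\|^{-1}$, then $\|I-\theta\mathcal B\|\le1-\theta\overline\gamma$.*

**Lemma 2.2.** ([15]) *Let $\{p_n\}$ and $\{z_n\}$ be bounded sequences in a Banach space with $p_{n+1}=\alpha_np_n+(1-\alpha_n)z_n$, where $\delta\le\alpha_n\le1-\delta$. If $\limsup(\|z_{n+1}-z_n\|-\|p_{n+1}-p_n\|)\le0$, then $z_n-p_n\to0$.*

**Lemma 2.3.** *Let $T=P_C(I-\lambda\mathcal A^*(I-P_Q)\mathcal A)$ with $0<\lambda\|\mathcal A\|^2\le s\le2$. For $x\in\mathcal H$ put*
$$e=e(x)=\sqrt\lambda\,(I-P_Q)\mathcal Ax,\qquad u=\sqrt\lambda\,\mathcal A^*e,\qquad v=x-u-Tx.$$
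*Then $\|u\|^2\le s\|e\|^2$ and, for every $z\in\mathcal H$,*
$$\langle u,x-z\rangle\ge\langle e,e-e(z)\rangle,\tag{4}$$
$$\langle x-Tx,x-z\rangle\ge\|e\|^2+\langle v,u+v\rangle-\|e\|\|e(z)\|-\|v\|\operatorname{dist}(z,C),\tag{5}$$
$$\|e\|^2+\operatorname{dist}(x,C)^2\le\|e\|^2+\|u+v\|^2\le5(\|e\|^2+\|v\|^2).\tag{6}$$

*Proof.* The bound on $u$ is immediate, and (4) follows from $\langle e,P_Q\mathcal Ax-P_Q\mathcal Az\rangle\ge0$. We have $x-Tx=u+v$ and $\langle v,Tx-P_Cz\rangle\ge0$. Hence
$$\langle v,x-z\rangle\ge\langle v,u+v\rangle-\|v\|\operatorname{dist}(z,C).$$
Adding (4) gives (5). Finally, (6) follows from $Tx\in C$ and $\|u\|^2\le2\|e\|^2$. □

**Lemma 2.4.** *There are $c_1,c_2>0$, depending only on $\delta$, such that*
$$\|y_n-z\|^2\le\|x_n-z\|^2-c_1\rho(x_n)^2+c_2\rho(z)^2,\qquad z\in\mathcal H.\tag{7}$$
*If $\rho$ is coercive, that is, $\rho(x)\to\infty$ as $\|x\|\to\infty$, then $\{x_n\}$ is bounded.*

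*Proof.* By (5) and (iii), each CQ operator in (2) satisfies
$$\begin{aligned}\|Tx-z\|^2-\|x-z\|^2&\le-\delta\|e\|^2-\|v\|^2+2\|e\|\|e(z)\|+2\|v\|\operatorname{dist}(z,C)\\&\le-\tfrac\delta2(\|e\|^2+\|v\|^2)+\tfrac2\delta\big(\|e(z)\|^2+\operatorname{dist}(z,C)^2\big).\end{aligned}$$
Replacing $w_{i,k},\lambda_i$ by $w_{n,i,k},\lambda_{n,i}$ changes $\rho^2$ by a factor between $\delta^2/2$ and $2/\delta^2$. So (7) follows from (6) and the convexity of $\|\cdot\|^2$.

If $\rho$ is coercive, then (7) with $z=0$ gives $\|y_n\|\le\max\{\|x_n\|,M\}$ for some $M$. By Lemma 2.1, for large $n$,
$$\|x_{n+1}\|\le(1-\theta_n(\overline\gamma-\gamma b))\max\{\|x_n\|,M\}+\theta_n\gamma\|h(0)\|\le\max\Big\{\|x_n\|,M,\frac{\gamma\|h(0)\|}{\overline\gamma-\gamma b}\Big\}.\qquad□$$

The dimension enters through the next lemma. Its last step is the standard trace bound for the rank; see [1].

**Lemma 2.5.** *Let $p_0,\dots,p_J$ be distinct points of $\mathbb R^d$ such that $\|p_k-p_i\|\le\|p_j-p_i\|$ whenever $i<j<k$. Then $J\le1027d$.*

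*Proof.* We may assume $p_J=0$. For $j<J$ put
$$\Delta_j=p_{j+1}-p_j,\qquad\nu_j=\Delta_j/\|\Delta_j\|,\qquad R_j=\max_{k\ge j}\|p_k\|>0.$$
The points $p_j,\dots,p_J$ lie within $\|\Delta_j\|$ of $p_j$, so $R_j\le2\|\Delta_j\|$. For $i<j<J$ put
$$t_{ij}=\frac{\|p_i-p_j\|^2-\|p_i-p_{j+1}\|^2}{2\|\Delta_j\|}\ge0.$$
First, we show that
$$\sum_{j>i}t_{ij}^2\le64R_i^2.\tag{8}$$

Divide $\{i+1,\dots,J-1\}$ into consecutive blocks with first elements $j_0=i+1,j_1,\dots$, where $j_{l+1}$ is the first $j>j_l$ with $R_j\le R_{j_l}/2$. Put $v_l=p_{j_l}/R_{j_l}$ and $a_l=\max\{0,-\langle p_i,v_l\rangle\}$. In block $l$ we have $2\|\Delta_j\|>R_{j_l}/2$, so telescoping gives
$$\sum_{j\in\text{block }l}t_{ij}\le\frac2{R_{j_l}}\big(\|p_i-p_{j_l}\|^2-\|p_i\|^2\big)\le2R_{j_l}+4a_l.$$

For $l<l'$ the hypothesis gives $\|p_{j_l}\|\le\|p_{j_l}-p_{j_{l'}}\|$, and hence
$$\langle v_l,v_{l'}\rangle\le R_{j_{l'}}/(2R_{j_l})\le2^{l-l'-1}.$$
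Since $a_l\ge0$ and $\|v_l\|\le1$, we get $\|\sum a_lv_l\|^2\le2\sum a_l^2$. Together with $\sum a_l^2=-\langle p_i,\sum a_lv_l\rangle$, this yields $\sum a_l^2\le2R_i^2$. Also $\sum R_{j_l}^2\le\frac43R_i^2$. As $2\sqrt{4/3}+4\sqrt2<8$, (8) follows from Minkowski's inequality.

For $j>i+1$ we have $\langle\Delta_i,\nu_j\rangle=t_{i+1,j}-t_{ij}$, a difference of nonnegative numbers. So (8) gives
$$\sum_{j>i+1}\langle\nu_i,\nu_j\rangle^2\le128R_i^2/\|\Delta_i\|^2\le512.$$
The Gram matrix $G$ of $\nu_0,\dots,\nu_{J-1}$ therefore satisfies $\operatorname{tr}G^2\le(1+2\cdot513)J$. Its rank is at most $d$, so $J^2=(\operatorname{tr}G)^2\le d\operatorname{tr}G^2\le1027dJ$. □

Part (b) of the following lemma adapts the suffix averaging argument of Shamir and Zhang [14].

**Lemma 2.6.** *Suppose that $\{x_n\}$ is bounded and that, for some $c>0$ and $\Lambda\ge1$,*
$$\|y_n-z\|^2\le\|x_n-z\|^2-c\big(\rho(y_n)^2-\Lambda^2\rho(z)^2\big),\qquad z\in\mathcal H,\ n\ge0.\tag{9}$$

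*(a) If $\mathcal H=\mathbb R^d$, then $\limsup\rho(x_n)\le\Lambda^{2057d}\inf\rho$.*

*(b) For every $z\in\mathcal H$, with $R=\limsup\|x_n-z\|$ and $\beta=\Lambda^{-2}$,*
$$\limsup\rho(x_n)\le(c^{-1}+2\Lambda^2)^{1/2}\rho(z)^\beta(R+\rho(z))^{1-\beta}.$$

*Proof.* We may replace $y_n$ by $x_{n+1}$ in (9), with an error that tends to zero uniformly for $z$ in bounded sets.

(a) Fix $z_0\in\mathcal H$, $\tau>\rho(z_0)$ and $\Lambda_1>\Lambda$. There are $\varepsilon>0$ and $n_*$ such that, for all $n\ge n_*$, $t\ge\tau$ and $z\in\{z_0,x_0,x_1,\dots\}$,
$$\rho(z)\le t\ \text{ and }\ \rho(x_{n+1})>\Lambda_1t\quad\Longrightarrow\quad\|x_{n+1}-z\|^2\le\|x_n-z\|^2-\varepsilon.\tag{10}$$
Taking $z=x_n$ shows that $\rho(x_n)\le t$ implies $\rho(x_{n+1})\le\Lambda_1t$. Taking $z=z_0$ shows that $\rho(x_n)\le\Lambda_1\tau$ infinitely often. So we may assume $\rho(x_{n_*})\le\Lambda_1\tau$.

Put $t_j=\Lambda_1^{2j+1}\tau$ and $J=1027d+1$. Suppose that $\rho(x_N)>t_J$ for some $N>n_*$. For $0\le j\le J$, let $n_j>n_*$ be the least index such that $\rho(x_n)>t_j$ for all $n_j\le n\le N$. Then
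$$t_j<\rho(x_{n_j})\le\Lambda_1t_j.$$
Hence the indices $n_j$ increase and the points $p_j=x_{n_j}$ are distinct. For $i<j$, apply (10) with $z=p_i$ and $t=\Lambda_1t_i$. It shows that $\|x_n-p_i\|$ decreases on $n_j\le n\le N$. This contradicts Lemma 2.5. Thus $\limsup\rho(x_n)\le t_J\le\Lambda_1^{2057d}\tau$. Now let $\Lambda_1\downarrow\Lambda$ and $\tau\downarrow\rho(z_0)$.

(b) Fix $N\ge1$, and for $1\le l\le N$ put $\Sigma_l=\sum_{i=0}^{l-1}\rho(x_{n-i})^2$. Sum (9) over the last $l$ steps before $x_n$, with $x_{n-l}$ as comparison point. This gives $\Sigma_l\le l\Lambda^2\rho(x_{n-l})^2+o(1)$ as $n\to\infty$. Hence, for $l<N$,
$$\Sigma_{l+1}\ge(1+\beta/l)\Sigma_l-o(1)\ge(1+1/l)^\beta\Sigma_l-o(1),$$
and so $\Sigma_N\ge N^\beta\rho(x_n)^2-o(1)$. Summing (9) over $N$ steps with the given $z$, we obtain
$$\limsup\rho(x_n)^2\le N^{-\beta}\big(R^2/c+N\Lambda^2\rho(z)^2\big).$$
If $\rho(z)=0$, let $N\to\infty$. Otherwise take $N=\lceil(1+R/\rho(z))^2\rceil$. □

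The last lemma makes a finite excursion recur infinitely often.

**Lemma 2.7.** *Let $\rho$ be coercive, and let $\alpha_n$ and the step sizes be constant. Let $U_1,U_2$ be the mappings $x_n\mapsto y_n$ for two choices of the weights. Suppose that $U_1$ is a contraction with fixed point $z$, and let $\Pi$ be a product of $N$ factors from $\{U_1,U_2\}$. Then there is a sequence of these two choices for which*
$$\limsup\rho(x_n)\ge\rho(\Pi z),\qquad\limsup\|x_n-z\|^2\le c_2N\rho(z)^2.$$

*Proof.* For $l=1,2,\dots$ in turn, use $U_1$ for $l$ steps and then use the factors of $\Pi$. By Lemma 2.4, $\{x_n\}$ is bounded, so $x_{n+1}-y_n\to0$. During the runs of $U_1$ we have $\|x_{n+1}-z\|\le\kappa\|x_n-z\|+o(1)$ with $\kappa<1$. Hence the iterates at which $\Pi$ starts converge to $z$, and those at which it ends converge to $\Pi z$.

By (7), each step of $\Pi$ increases $\|x_n-z\|^2$ by at most $c_2\rho(z)^2+o(1)$. At every other step, $\|x_{n+1}-z\|\le\max\{\|x_n-z\|,o(1)\}$. □

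## 3. The Results

We begin with convergent weights and step sizes.

**Theorem 3.1.** *Let $\{x_n\}$ be a bounded sequence generated by (2) under (i)–(iii). Suppose that $w_{n,i,k}\to w_{i,k}$ and $\lambda_{n,i}\to\lambda_i$. Define $\rho$ by (3) with these limits, and put $s=L\max_i\lambda_i$. Then*
$$\limsup_{n\to\infty}\rho(x_n)\le\frac{4+s}{4-s}\,\inf_{\mathcal H}\rho.\tag{11}$$
*If $r=1$ and $C=C_1$, then $\operatorname{dist}(x_n,C)\to0$ and*
$$\limsup_{n\to\infty}\rho(x_n)\le\frac4{4-s}\,\inf_C\rho.\tag{12}$$

*Proof.* Write $\mathbb E$ for the average over $(i,k)$ with weights $w_{i,k}$. Let $T_{i,k}$ be the CQ operator with step size $\lambda_i$, and let $S=\mathbb ET_{i,k}$. Then $S$ is nonexpansive and
$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)(Sx_n+o(1)).$$
By Lemma 2.2, $x_n-Sx_n\to0$.

Fix $z\in\mathcal H$ and apply Lemma 2.3 to each $T_{i,k}$ at $x_n$. Put
$$G_n=\mathbb E\big[\|e\|^2+\langle v,u+v\rangle\big],\qquad b_n=\big(\mathbb E[\|e\|^2+\|v\|^2]\big)^{1/2}.$$
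By (5) and the Cauchy–Schwarz inequality, $G_n\le b_n\rho(z)+o(1)$. Next we complete a square, as in the computation of the averagedness constant $2/(4-s)$ of a forward-backward operator (compare [9]):
$$G_n=\mathbb E\big[\|e\|^2-\tfrac14\|u\|^2+\|v+\tfrac12u\|^2\big].\tag{13}$$
On the other hand, (6) and the parallelogram law give
$$b_n\rho(x_n)\le\tfrac12\big(b_n^2+\rho(x_n)^2\big)\le\mathbb E\big[\|e\|^2+\tfrac14\|u\|^2+\|v+\tfrac12u\|^2\big].$$
Since $\|u\|^2\le s\|e\|^2$, the right side is at most $\frac{4+s}{4-s}G_n$. Consequently,
$$b_n\rho(x_n)\le\frac{4+s}{4-s}\,b_n\rho(z)+o(1).$$
By (6), $\rho(x_n)\le\sqrt5\,b_n$. So we may divide by $b_n$ along any subsequence on which $\rho(x_n)$ stays away from zero. This proves (11).

If $r=1$, then $Sx_n\in C$, so $\operatorname{dist}(x_n,C)\to0$. Thus $\rho(x_n)=a_n+o(1)$, where $a_n=(\mathbb E\|e\|^2)^{1/2}$. For $z\in C$, (5) and (13) give
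$$(1-s/4)a_n^2\le G_n\le a_n\rho(z)+o(1),$$
which proves (12). □

All the examples below work for every $x_0$ and every admissible $h$, $\mathcal B$, $\gamma$ and $\{\theta_n\}$.

**Theorem 3.2.** *Let $0<s<2$, and let $w_1,w_2>0$ with $w_1+w_2=1$. For $\mathcal H=\mathbb R^2$, $L=1$, constant step size $s$ and constant weights $w_1,w_2$:*

*(a) the factor in (11) cannot be lowered when $r=2$ and $m=1$;*

*(b) the factor in (12) cannot be lowered when $r=1$ and $m=2$.*

*Proof.* Put $\kappa=(4-s)/(4+s)$ for (a) and $\kappa=0$ for (b). Let $\varepsilon>0$, $\tau_1=\varepsilon w_2$ and $\tau_2=-\varepsilon w_1$. Define $\bar x=(1,0)$, $z=(0,0)$ and
$$p_j=(1,-\tau_j),\qquad u_j=((1+\kappa)\tau_j^2,2\tau_j),\qquad v_j=-((1+\kappa)\tau_j^2,\tau_j).$$
Then $\bar x-u_j=p_j+v_j$ and $w_1p_1+w_2p_2=\bar x$. The vectors $u_1,u_2$ are linearly independent. Let $\ell_j$ be the line through $\bar x-u_j/s$ orthogonal to $u_j$. Then $s(\bar x-P_{\ell_j}\bar x)=u_j$, and as $\varepsilon\to0$,
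$$\frac{\operatorname{dist}(z,\ell_j)}{\operatorname{dist}(\bar x,\ell_j)}=\Big|1-\frac{s(1+\kappa)\tau_j^2}{\|u_j\|^2}\Big|\to1-\frac{s(1+\kappa)}4.\tag{14}$$

*Case (a).* Take $\mathcal A_1=I$ and $Q_j=\ell_j$. Let $C_j$ be the line through $p_j$ orthogonal to $v_j$. Then $\operatorname{dist}(z,C_j)=\kappa\operatorname{dist}(\bar x,C_j)$, and the limit in (14) also equals $\kappa$. Hence $\rho(\bar x)/\rho(z)\to(4+s)/(4-s)$.

*Case (b).* Let $C$ be the triangle with vertices $z,p_1,p_2$. We have $\langle v_j,z-p_j\rangle=0$ and $\langle v_j,p_l-p_j\rangle=-\tau_j(\tau_j-\tau_l)\le0$. Hence $P_C(p_j+v_j)=p_j$. Translate the configuration so that $\ell_1\cap\ell_2$ is the origin. Take $\mathcal A_j=\langle u_j/\|u_j\|,\cdot\rangle$ and $Q_1=\{0\}\subset\mathbb R$. Since $z,\bar x\in C$, (14) gives $\rho(\bar x)/\rho(z)\to4/(4-s)$.

In both cases the two CQ operators satisfy $T_j\bar x=p_j$ and
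$$\|T_jx-T_jx'\|^2\le\|x-x'\|^2-s(2-s)\langle u_j/\|u_j\|,x-x'\rangle^2.$$
So $S=w_1T_1+w_2T_2$ is a contraction with fixed point $\bar x$. The residual is coercive, so $x_n-Sx_n\to0$ as in Theorem 3.1. Therefore $x_n\to\bar x$. □

We now allow the parameters to oscillate, as in [10].

**Theorem 3.3.** *There are $M\ge1$ and $\beta\in(0,1]$, depending only on $\delta$, such that every bounded sequence generated by (2) under (i)–(iii) has the following properties.*

*(a) If $\mathcal H=\mathbb R^d$, then $\limsup\rho(x_n)\le M^d\inf\rho$.*

*(b) In any Hilbert space, for every $z$ and with $R=\limsup\|x_n-z\|$,*
$$\limsup\rho(x_n)\le M\rho(z)^\beta(R+\rho(z))^{1-\beta}.$$

*Proof.* Taking $z=x_n$ in (7) gives $\|y_n-x_n\|\le\sqrt{c_2}\,\rho(x_n)$. Hence $\rho(y_n)\le(1+\sqrt{3c_2})\rho(x_n)$. So (7) implies (9) with constants depending only on $\delta$, and Lemma 2.6 applies. □

Next, we show that the exponential factor is necessary. In the remaining results
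$$r=1,\quad m=2,\quad C_1=\mathcal H,\quad\alpha_n=\tfrac12,\quad\lambda_{n,1}=\lambda\le\tfrac1{2L}.\tag{15}$$
We write $Q=Q_1$ and $w_{n,k}=w_{n,1,k}$, and define $\rho$ with step size $\lambda$ and weights $\frac12,\frac12$. For constant equal weights the first line of (2) is a gradient step for $\rho^2$, so any loss is due to the weights.

**Theorem 3.4.** *Let $d\ge2$ and $0<\eta<1$. Let $\Gamma(d,\eta)$ be the supremum of $\limsup\rho(x_n)/\inf\rho$ over all instances of (15) in $\mathbb R^d$ with $\rho$ coercive, $\inf\rho>0$ and $|2w_{n,k}-1|\le\eta$. Then*
$$\Gamma(d,\eta)\ge(1-\eta^2)^{-(d-1)/2}.$$
*This holds already for two systems of linear inequalities with $\lambda L\ge\frac14$. If $\eta<\frac12$, then also*
$$\Gamma(d,\eta)\le(1-4\eta^2)^{-1029d}.$$
*In particular, for $\eta\le\frac14$, $\log\Gamma(d,\eta)$ lies between two positive absolute multiples of $\eta^2d$.*

*Proof.* *Step 1: a chain of minimizers with growing residuals.* Fix $1<q<(1-\eta^2)^{-1/2}$. For $1\le j\le d$ and $k=1,2$ put
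$$w^j_k=\tfrac12\big(1+(-1)^{j+k}\eta\big),\qquad a^j_k=q^j\big/\sqrt{w_k^j}.$$
Choose $a^0_1=a^0_2>\max_ka^1_k$. For $j,l\ge1$, the sum $\sum_kw^j_ka^j_ka^l_k$ equals $2q^{j+l}$ if $j-l$ is even, and $2q^{j+l}/\sqrt{1-\eta^2}$ otherwise. Therefore the numbers
$$\pi_{jl}=\sum_kw^j_ka^j_k(a^l_k-a^j_k)$$
are positive for $j-1\le l\le d$, $l\ne j$.

For $0\le j\le d$, let $\xi^j\in\mathbb R^d$ consist of $j$ ones followed by zeros. These points are affinely independent. Define affine functions $a_k$ and $g_1,\dots,g_d$ by $a_k(\xi^l)=a^l_k$ and
$$g_j(\xi^l)=\begin{cases}\varepsilon-\varepsilon\langle\xi^j,\xi^l-\xi^j\rangle-\pi_{jl}/\varepsilon,&l\ge j-1,\\0,&l<j-1.\end{cases}$$
For small $\varepsilon>0$ we have $g_j(\xi^j)=\varepsilon$ and $g_j(\xi^l)\le0$ for $l\ne j$. With $t_+=\max\{t,0\}$, put
$$f_k(\xi)=a_k(\xi)_+^2+\sum_{j=1}^dg_j(\xi)_+^2+\varepsilon^2\|\xi\|^2,\qquad F_j=w^j_1f_1+w^j_2f_2.$$
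Each $f_k$ is a sum of $3d+1$ squared positive parts of affine functions, whose constant terms do not depend on $k$. So $f_k(\xi)=\operatorname{dist}(E_k\xi,Q)^2$ for matrices $E_k$ and a single translate $Q$ of the negative orthant.

For $l\ge j-1$,
$$\tfrac12\langle\nabla F_j(\xi^j),\xi^l-\xi^j\rangle=\pi_{jl}+\varepsilon(g_j(\xi^l)-\varepsilon)+\varepsilon^2\langle\xi^j,\xi^l-\xi^j\rangle=0.$$
Hence $\xi^j$ minimizes the strongly convex function $F_j$ on $\{\xi:\xi_1=\dots=\xi_{j-1}=1\}$. In particular, $\xi^1$ minimizes $F_1$ on $\mathbb R^d$, and the minimum is positive. Moreover,
$$\tfrac12(f_1+f_2)(\xi^j)=\frac{2q^{2j}}{1-\eta^2}+\varepsilon^2(j+1).\tag{16}$$

*Step 2: the algorithm follows the chain.* Take $\mathcal A_k=E_kD$, where $D=\operatorname{diag}(\sigma_1,\dots,\sigma_d)$ and $\sigma_d=1$. Choose $\lambda$ so that $\lambda L=\frac14$ when $\sigma_1=\dots=\sigma_{d-1}=0$. Then $\frac14\le\lambda L\le\frac12$ whenever these entries are small. In the variable $\xi=Dx$, the mapping $x_n\mapsto y_n$ with weights $w^j$ is
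$$V_j\xi=\xi-\tfrac\lambda4D^2\nabla F_j(\xi).\tag{17}$$
This formula also makes sense for singular $D$.

Let $\mathcal O$ be an open neighbourhood of $\xi^d$. By downward induction on $j$ we choose positive $\sigma_j,\dots,\sigma_d$ and integers $N_{j+1},\dots,N_d$ such that
$$V_d^{N_d}\cdots V_{j+1}^{N_{j+1}}\xi^j\in\mathcal O\qquad\text{when }\sigma_1=\dots=\sigma_{j-1}=0.$$
For $j=d$ the product is empty. Suppose the choice has been made for some $j\ge2$. Then $V_j$ fixes the first $j-1$ coordinates. In the variables $\xi_l/\sigma_l$, $l\ge j$, it is a gradient step for a strongly convex function, and it is a contraction because $\lambda L\le\frac12$. So $V_j^N\xi^{j-1}\to\xi^j$ as $N\to\infty$. Hence $V_d^{N_d}\cdots V_j^{N_j}\xi^{j-1}\in\mathcal O$ for a large $N_j$. By continuity this remains true for a small $\sigma_{j-1}>0$, which completes the induction.

Now $D$ is invertible, $\rho$ is coercive and $\inf\rho>0$. The weights $w^j$ take only two values, and $U_1=D^{-1}V_1D$ is a contraction with fixed point $z=D^{-1}\xi^1$. Apply Lemma 2.7 to $\Pi=D^{-1}V_d^{N_d}\cdots V_2^{N_2}D$. By (16), $\rho(\Pi z)/\rho(z)$ is arbitrarily close to $q^{d-1}$ when $\varepsilon$ and then $\mathcal O$ are small. Letting $q\uparrow(1-\eta^2)^{-1/2}$ proves the lower bound.

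*Step 3: the upper bound.* Let $\eta<\frac12$. On $\mathcal K^2$ use the inner products $\langle\cdot,\cdot\rangle$ with weights $\frac12,\frac12$ and $\langle\cdot,\cdot\rangle_n$ with weights $w_{n,1},w_{n,2}$. Then
$$|\langle a,a'\rangle_n-\langle a,a'\rangle|\le\eta\|a\|\|a'\|.$$
Let $e(x)\in\mathcal K^2$ be the pair of vectors from Lemma 2.3, so that $\|e(x)\|=\rho(x)$. Put $e=e(x_n)$, $e'=e(y_n)$ and $g=\sum_kw_{n,k}\sqrt\lambda\,\mathcal A_k^*e_k$. Then $y_n=x_n-g/2$.

We have $\|e'_k\|\le\|e_k-\frac12\sqrt\lambda\,\mathcal A_kg\|$, and $I-P_Q$ is nonexpansive. Since $\lambda L\le\frac12$, these facts give
$$\|e'\|_n^2\le\|e\|_n^2-\tfrac34\|g\|^2,\qquad\|e-e'\|_n^2\le\tfrac14\|g\|^2.$$
Hence $\frac14\|g\|^2\le\langle e',e-e'\rangle_n$. For $z\in\mathcal H$ and $a=e'-e(z)$, inequality (4) now yields
$$\begin{aligned}\|x_n-z\|^2-\|y_n-z\|^2&\ge\langle e,e-e(z)\rangle_n-\langle e',e-e'\rangle_n\\&=\langle e',a\rangle_n+\|e-e'+\tfrac12a\|_n^2-\tfrac14\|a\|_n^2\\&\ge\tfrac12\big(\|e'\|^2-\|e(z)\|^2\big)+\tfrac18\|a\|^2-\eta\|e'\|\|a\|\\&\ge\tfrac12\big((1-4\eta^2)\rho(y_n)^2-\rho(z)^2\big).\end{aligned}$$
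So (9) holds with $\Lambda^2=(1-4\eta^2)^{-1}$, and Lemma 2.6(a) finishes the proof. □

With larger oscillations, linear equations suffice. The same example limits the Hölder exponent.

**Theorem 3.5.** *Let $\delta=1/37$. For every $d\ge2$ there is an instance of (15) in $\mathbb R^d$ satisfying (i)–(iii), with $Q$ a single point and $\rho$ coercive, such that*
$$\limsup\rho(x_n)\ge\tfrac17\big(\tfrac32\big)^d\inf\rho>0.$$
*For this $\delta$, the estimate in Theorem 3.3(b) is false for $\beta\ge6/7$, whatever the constant $M$.*

*Proof.* Consider the quadratic forms in $\xi_0,\dots,\xi_d$
$$\begin{aligned}F_1&=\xi_0^2+(\xi_1-2\xi_0)^2+\xi_2^2+(\xi_3-2\xi_2)^2+\cdots,\\F_2&=5\xi_0^2+\xi_1^2+(\xi_2-2\xi_1)^2+\xi_3^2+\cdots,\end{aligned}$$
each with $d+1$ terms. Their eigenvalues belong to $\{1,5,3\pm2\sqrt2\}\subset(\frac16,6)$. Hence
$$f_1=(36F_1-F_2)/35,\qquad f_2=(36F_2-F_1)/35$$
are positive definite. Their averages with weights $(\frac{36}{37},\frac1{37})$ and $(\frac1{37},\frac{36}{37})$ are $F_1$ and $F_2$.

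Set $\xi_0=1$ and $\xi=(\xi_1,\dots,\xi_d)$. Since $f_1(0)=f_2(0)=5$, after a rotation of $\mathbb R^{d+1}$ we can write $f_k(\xi)=\|E_k\xi-p\|^2$ with the same vector $p$. Take $Q=\{p\}$, $\lambda=\frac1{16}$ and $\mathcal A_k=E_kD$, where $D=\operatorname{diag}(\sigma_j)$ and $\sigma_j=200^{(j-d)/2}$. The coefficient of $\xi_d^2$ in $f_k$ is 1 and the eigenvalues of $f_k$ are below 7. So $1\le L<7$, and (iii) and (15) hold.

The two mappings are given by (17). The first is a contraction in the variable $x$, with fixed point $z=D^{-1}(2,0,\dots,0)$. Also $\rho(z)^2=13\lambda$ and $\rho(x)^2\ge\lambda(1+\|Dx\|^2)/6$.

Start at $z$ and put $\mu_j=\sigma_j^2/32$. For $j=2,\dots,d$ in turn, make $2/\mu_j$ steps with the form containing $(\xi_j-2\xi_{j-1})^2$. During stage $j$ the coordinates after $\xi_j$ remain zero, while
$$\xi_j\mapsto\xi_j-\mu_j(\xi_j-2\xi_{j-1}),\qquad\xi_{j-1}\mapsto\xi_{j-1}-\frac{\mu_j}{200}(5\xi_{j-1}-2\xi_j).$$
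Suppose this stage starts at $(\xi_{j-1},\xi_j)=(t,0)$ with $t>0$. As long as $0.9t\le\xi_{j-1}\le1.1t$, we have $0\le\xi_j\le2.2t$, and the total change of $\xi_{j-1}$ is at most $0.055t$. So these bounds persist throughout the stage. At its end,
$$\xi_j\ge1.8\,(1-\exp(-2))\,t\ge\tfrac32t.$$

The resulting product $\Pi$ has fewer than $200^d$ factors and ends with $\xi_d\ge2(3/2)^{d-1}$. By Lemma 2.7 there are weights for which
$$\limsup\rho(x_n)\ge\frac{2(3/2)^{d-1}}{\sqrt{78}}\,\rho(z)\ge\tfrac17\big(\tfrac32\big)^d\rho(z),\qquad\limsup\|x_n-z\|\le\sqrt{c_2}\,15^d\rho(z).$$
This proves the first assertion. The second follows on letting $d\to\infty$, since $15^{1/7}<\frac32$. □

Finally, no analogue of (11) survives small oscillations in infinite dimensions.

**Corollary 3.6.** *Let $\mathcal H$ be infinite dimensional, $0<\eta<1$ and $M>0$. There is an instance of (15) with $\rho$ coercive, $\lambda L\ge\frac14$ and $|2w_{n,k}-1|\le\eta$ such that*
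$$\limsup\rho(x_n)\ge M\inf\rho>0.$$

*Proof.* Take the example of Theorem 3.4 with $d$ large, and write $\mathcal H=\mathbb R^d\oplus\mathcal H'$. Replace $\mathcal A_k$ by $\mathcal A_k\oplus\sqrt L\,I$ and $Q$ by $Q\times\{0\}$. Lemma 2.7 applies with the point $(z,0)$ and the same product. □
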